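\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{framed}

\renewenvironment{proof}{\emph{Proof.}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\Ls}{\mathcal{SROIQ}^{\sigma}}
\newcommand{\Lss}{\mathcal{SROIQ}^{\sigma*}}
\newcommand{\Ctwo}{\mathcal{C}^2}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RB}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\NE}[1]{\textup{\textsc{N}$#1$\textsc{ExpTime}}}
\newcommand{\Tower}{\textup{\textsc{Tower}}}

\begin{document}

\title{The satisfiability problem of SROIQ with loops over a finite set of
substitutions is decidable exactly when the set is bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
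\institute{}
\maketitle

\begin{abstract}
We study programs that modify interpretations of the description logic
$\SROIQ$. Brenas, Echahed and Strecker proved the decidability of $\Ls$, whose
substitutions insert or delete one named element or edge. In our logic $\Lss$,
a substitution inserts or deletes a definable set (for a non-simple role, a
product of two concepts), and substitutions are combined into programs with
tests and loops. A finite set $\Gamma$ of substitutions is called bounded if
there is a uniform bound on the number of interpretations it can generate from
a single one. We prove a dichotomy for every fixed $\Gamma$: satisfiability
with loops over $\Gamma$ is \NE{2}-complete if $\Gamma$ is bounded, and
undecidable otherwise. When the substitutions in loops are part of the input
and are stratified with height at most $h\geq1$, the problem is
\NE{(h+1)}-complete. For stratified loops of arbitrary height it is
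\Tower-complete. Loops over the substitutions of $\Ls$ have height at most $1$.
The results also hold for finite satisfiability, with boundedness taken over
finite interpretations.
\end{abstract}

\section{Introduction}\label{sec:intro}

An interpretation of a Description Logic (DL) is a labelled graph, so a DL can
serve as a specification language for programs that transform graphs. To this
end, Brenas, Echahed and Strecker \cite{BES14} added explicit substitutions to
$\SROIQ$ \cite{HKS06} and proved that satisfiability in the resulting logic
$\Ls$ is decidable. Their theorem concerns fixed sequences of changes to named
elements, and it comes with no complexity bound.

Several neighbouring results are known. Changes to named elements are studied
for many DLs in \cite{BLMSW05,LLMW11,BES16}. Ahmetaj et al.\ \cite{ACOS14}
insert and delete definable sets, and obtain tight bounds for loop-free programs
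in an extension of $\mathcal{ALCHOIQ}$. Loops over changes to named elements are
decidable for DLs up to $\mathcal{ALCOIQ}$ \cite{CSGZ12,BZ13}; see \cite{Zar18}
for their complexity. The closest work is that of Zarrie{\ss} and Cla{\ss}en
\cite{ZC16}, recently applied to synthesis in \cite{HC25}. Over the two-variable
logic with counting $\Ctwo$, they prove that verifying programs with loops is
decidable when the effects are acyclic, and also when they are quantifier-free.
Unrestricted iteration is undecidable \cite{ZC16}, even over basic modal logic
\cite{MM05,TGLL25}.

Our aim is to find out precisely which substitutions can be iterated, and at
what cost. We define a logic $\Lss$ with set-valued substitutions and regular
programs, in which non-simple roles are changed by products of concepts. We
prove two theorems.

The first replaces sufficient conditions by a characterization. Loops over a
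fixed finite set $\Gamma$ of substitutions preserve decidability if and only if
the orbits of interpretations under $\Gamma$ have bounded size. In that case the
problem is \NE{2}-complete, like $\SROIQ$ itself \cite{Kaz08}. For \emph{every}
other $\Gamma$, a single loop without tests gives undecidability.

The second lets the iterated substitutions vary with the input. We consider
stratified loops, which combine acyclic and quantifier-free dependencies, and
measure them by a height. Satisfiability is \NE{(h+1)}-complete at each height
$h\geq1$, and \Tower-complete overall. The lower bounds need only acyclic
dependencies. To our knowledge, neither the dichotomy nor this hierarchy was
known, even without role axioms. In both theorems, programs may also test
whether a role axiom survives their changes, provided that the roles in a tested
complex inclusion are changed only by products.

Sect.~\ref{sec:syntax} and Sect.~\ref{sec:interp} give the syntax and the
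semantics. The dichotomy is the subject of Sect.~\ref{sec:dec}, and the
hierarchy that of Sect.~\ref{sec:comp}. An example follows in
Sect.~\ref{sec:example}, and Sect.~\ref{sec:concl} closes with open questions.
The longer verifications are in the appendix.

\section{Syntax}\label{sec:syntax}

We fix disjoint infinite sets of concept names, nominals and role names. A
\textbf{role} is a role name $R$ or its inverse $R^-$. We put $(R^-)^-=R$ and
$(R_1\dots R_k)^-=R_k^-\dots R_1^-$.

\begin{definition}[Rbox; Simple role]
An \textbf{Rbox} $\RB$ is a finite set of inclusions $w\sqsubseteq R$, with $w$
a nonempty word of roles and $R$ a role name, and of assertions $Ref(S)$,
$Irr(S)$, $Asy(S)$, $Dis(S,S')$. The \textbf{non-simple} roles form the least
set that is closed under inverse and contains $R$ whenever $\RB$ has an
inclusion $w\sqsubseteq R$ with $|w|\geq2$ or with $w$ a non-simple role. The
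other roles are \textbf{simple}. An inclusion is \textbf{complex} if its
right-hand side is non-simple.

The roles in assertions must be simple. Moreover, $\RB$ must be
\textbf{regular}: for some strict partial order $\prec$ on role names, the word
$w$ of each inclusion $w\sqsubseteq R$ is $RR$, $R^-$, $v$, $Rv$ or $vR$, where
all names in $v$ are $\prec R$.
\end{definition}

Symmetry and transitivity are written $R^-\sqsubseteq R$ and $RR\sqsubseteq R$.

\begin{example}
Our running example is a network. It has a role $L$ for links, a role $R$ for
routes, a concept name $c$ for active hosts and nominals $a,b$. Its Rbox is
$\{L\sqsubseteq R,\ RR\sqsubseteq R\}$, so $L$ is simple and $R$ is not.
\end{example}

\begin{definition}[Concepts; Role terms; Programs]
Given $\RB$, the concepts $C$, role terms $Q$ and programs $\pi$ of $\Lss$ are
\begin{align*}
C &::= \bot \mid c \mid o \mid \neg C \mid C\sqcap C \mid \exists R.C \mid
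 (\geq \ell\;Q\;C) \mid \kw{holds}(\rho) \mid \langle\pi\rangle C\\
Q &::= S \mid \kw{id} \mid C\times C \mid Q^- \mid \neg Q \mid Q\cap Q\\
\pi &::= \theta \mid C? \mid \pi;\pi \mid \pi\cup\pi \mid \pi^*
\end{align*}
Here $c$ is a concept name, $o$ a nominal, $R$ a role, $S$ a simple role name,
$\ell$ a number in binary, $\rho$ an axiom of $\RB$, and $\theta$ a substitution
as defined next. A concept or role term is \textbf{static} if it contains
neither $\kw{holds}$ nor a program.
\end{definition}

\begin{definition}[Substitution]
A substitution has one of the forms
\[
[c:=c\pm C],\qquad [R:=R\pm C\times D],\qquad [S:=S\pm Q],
\]
where $R$ is a role name, $S$ a simple role name, and $C$, $D$, $Q$ are static.
The name on the left is its \textbf{target}. The expression after the sign is
its \textbf{parameter}.
\end{definition}

A role name is \textbf{tame} in a concept $\Phi$ if every substitution in $\Phi$
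with that target has a product $C\times D$ as its parameter. Non-simple names
are always tame. We impose one condition on $\Lss$ concepts: if
$\kw{holds}(\rho)$ occurs in $\Phi$ and $\rho$ is a complex inclusion, then all
role names of $\rho$ are tame in $\Phi$.

We use $\top$, $\sqcup$, $\Rightarrow$, $\Leftrightarrow$, $\forall$,
$(<\ell\;Q\;C)$ and unions of role terms as the usual abbreviations. Further,
$\exists Q.C$ stands for $(\geq1\;Q\;C)$, the universal role $U$ for
$\top\times\top$, and $\exists S.\Self$ for $\exists(S\cap\kw{id}).\top$.
Boolean combinations of simple roles and concept products were added to
$\SROIQ$ in \cite{RKH08}.

The logic $\Ls$ is a fragment of $\Lss$. An individual $i$ becomes a nominal
$o_i$, a pair $(i,j)$ becomes $o_i\times o_j$, and $C\theta$ becomes
$\langle\theta\rangle C$.\footnote{We read \cite{BES14} under the conventions of
\cite{HKS06}, whose decision procedure it invokes: $\Self$ applies to simple
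roles only, and transitive roles are not simple. The universal role is never a
target.}

\begin{definition}[Loop; Alphabet]
A \textbf{loop} of $\Phi$ is a program $\pi^*$ occurring anywhere in $\Phi$. Its
\textbf{alphabet} is the set of substitutions that occur in $\pi$ outside tests.
\end{definition}

\section{Interpretations and models}\label{sec:interp}

An interpretation $\I$ has a nonempty domain $\Delta$. It maps concept names to
subsets of $\Delta$, nominals to singletons and role names to binary relations.
Different nominals may have the same value. Words of roles are interpreted by
composition. An inclusion $w\sqsubseteq R$ holds if $w^\I\subseteq R^\I$. The
four assertions state reflexivity, irreflexivity, asymmetry and disjointness.

\begin{definition}[Valuations]
Boolean connectives, products and inverses have their set-theoretic meaning, and
$\kw{id}$ is the diagonal. An element is in $(\exists R.C)^\I$ if it has an
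$R^\I$-successor in $C^\I$, and in $(\geq\ell\;Q\;C)^\I$ if it has at least
$\ell$ $Q^\I$-successors in $C^\I$. The value of $\kw{holds}(\rho)$ is $\Delta$
if $\I\models\rho$ and $\emptyset$ otherwise.

The interpretation $\theta(\I)$ is obtained by evaluating the parameter of
$\theta$ in $\I$ and adding it to, or removing it from, the target. For
$d\in\Delta$, a program denotes a relation between interpretations over
$\Delta$. A substitution $\theta$ relates $\I$ to $\theta(\I)$, a test $C?$
relates $\I$ to itself if $d\in C^\I$, and the other operators are composition,
union and reflexive transitive closure. Then $d\in(\langle\pi\rangle C)^\I$ iff
$\pi$ relates $\I$, at $d$, to some $\J$ with $d\in C^\J$.
\end{definition}

Throughout, $\K$ is either the class of all interpretations or the class of all
finite ones. A concept $\Phi$ is \textbf{satisfiable} over $\K$ w.r.t.\ $\RB$ if
$\Phi^\I\neq\emptyset$ for some model $\I\in\K$ of $\RB$. Tboxes and Aboxes can
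be included in $\Phi$ by means of $U$ and nominals. As in \cite{BES14}, only the
initial interpretation has to satisfy $\RB$. The constructor $\kw{holds}$ lets
a concept require or deny the axioms later on.

For a word $w$ of substitutions, $w(\I)$ is the result of applying them to $\I$
from left to right.

\begin{definition}[Orbit; Bounded set]
Let $\Gamma$ be a finite set of substitutions. The \textbf{orbit} of $\I$ is
$\{w(\I)\mid w\in\Gamma^*\}$. The set $\Gamma$ is \textbf{bounded} over $\K$ if
there is a number $k$ such that the orbit of every $\I\in\K$ has at most $k$
elements.
\end{definition}

Boundedness does not refer to an Rbox, and it is inherited by subsets.

\begin{example}
The substitution $\theta_+=[c:=c+\exists L.c]$ activates every host that has a
link to an active one. If $L$ is a path of $k$ hosts and only the last is
active, the orbit has $k$ elements. Hence $\{\theta_+\}$ is bounded over neither
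class.
\end{example}

\section{Decidability of the satisfiability problem in $\Lss$}\label{sec:dec}

Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The class \NE{h} is
nondeterministic time $\exp_h(\mathrm{poly}(n))$. The input of the
satisfiability problem is a pair $(\Phi,\RB)$, and $n\geq2$ denotes its length.

\begin{theorem}\label{thm:dich}
Let $\K$ be the class of all interpretations or of all finite ones.
\begin{enumerate}
\item There is an algorithm that decides satisfiability over $\K$ for all inputs
whose loop alphabets are bounded over $\K$. (It need not halt on other inputs.)
\item Fix a finite set $\Gamma$ of substitutions, and consider satisfiability
over $\K$ for the inputs whose loop alphabets are contained in $\Gamma$. If
$\Gamma$ is bounded over $\K$, this problem is \NE{2}-complete. Otherwise it is
undecidable, even for the empty Rbox and concepts whose only program is one
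occurrence of $(\bigcup_{\theta\in\Gamma}\theta)^*$.
\end{enumerate}
\end{theorem}

Substitutions outside loops need not belong to $\Gamma$. For the upper bounds we
eliminate programs by regression, in the tradition of
\cite{Rei01,BES14,ACOS14}. We regress through the effect of a whole run at
once. Summarizing runs by finitely many accumulated effects is an idea from
\cite{BZ13,ZC16}.

Fix the input $(\Phi,\RB)$; tameness always refers to $\Phi$. The translation
needs two auxiliary constructors. Each has the value $\Delta$ if the condition
below is true, and $\emptyset$ otherwise.
\begin{itemize}
\item $\kw{all}(C,R,D)$, for a non-simple role name $R$:
$C^\I\times D^\I\subseteq R^\I$.
\item $\kw{incl}_\rho(C_0,\dots,C_k)$, for a complex inclusion
$\rho=(R_1\dots R_k\sqsubseteq R)$ of $\RB$ whose names are tame: whenever
$d_i\in C_i^\I$ for $0\leq i\leq k$ and $(d_{i-1},d_i)\in R_i^\I$ for
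$1\leq i\leq k$, we have $(d_0,d_k)\in R^\I$.
\end{itemize}
A \textbf{circuit} is an expression built from these and the static
constructors, stored as a directed acyclic graph. Its size is its number of
nodes. It is static if it has no $\kw{all}$ or $\kw{incl}$ node.

\begin{definition}[Effect]
An \textbf{effect} $e$ consists of
\begin{itemize}
\item a static circuit $e(X)$, of the same sort as $X$, for concept names and
non-tame role names $X$;
\item static concept circuits $E_1,\dots,E_m$, the \textbf{cells}, whose values
are pairwise disjoint and cover the domain in every interpretation;
\item a table $\tau_R:\{1,\dots,m\}^2\to\{0,1,\star\}$ for tame role names $R$.
\end{itemize}
Only finitely many names are listed. For the others, $e(X)=X$ and $\tau_R$ is
constantly $\star$. In the interpretation $e(\I)$, the value of $X$ is
$e(X)^\I$. A pair in $E_i^\I\times E_j^\I$ belongs to $R^{e(\I)}$ iff
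$\tau_R(i,j)=1$, or $\tau_R(i,j)=\star$ and the pair belongs to $R^\I$.
\end{definition}

We put $\tau_{R^-}(i,j)=\tau_R(j,i)$. Every substitution of $\Phi$ is an effect
of size $O(n)$. For a tame target with parameter $C\times D$, the cells are the
four Boolean atoms generated by $C$ and $D$.

The following rules define a circuit $C\cdot e$ from a circuit $C$, node by
node. We abbreviate $E_i\sqcap(C\cdot e)$ by $C^{[i]}$.
\begin{description}
\item[1] $\bot$, nominals and $\kw{id}$ are unchanged.
\item[2] $X\cdot e=e(X)$ for concept names and non-tame role names.
\item[3] The operation commutes with $\neg$, $\sqcap$, $\cap$, $\times$, inverse
and number restrictions. For simple $R$, we read $\exists R.C$ as
$(\geq1\;R\;C)$.
\item[4] For a tame simple name $S$,
\[
S\cdot e=\bigcup_{\tau_S(i,j)=1}E_i\times E_j\ \cup
\bigcup_{\tau_S(i,j)=\star}\bigl(S\cap(E_i\times E_j)\bigr).
\]
\end{description}
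Rule 4 is not available for non-simple roles, which cannot occur in role terms.
For these, the case distinction on cells is made in the concept.
\begin{description}
\item[5] $\displaystyle(\exists R.C)\cdot e=
\bigsqcup_{\tau_R(i,j)=1}(E_i\sqcap\exists U.C^{[j]})\ \sqcup
\bigsqcup_{\tau_R(i,j)=\star}(E_i\sqcap\exists R.C^{[j]})$.
\item[6] $\kw{all}(C,R,D)\cdot e$ is
\[
\bigsqcap_{\tau_R(i,j)=0}\neg(\exists U.C^{[i]}\sqcap\exists U.D^{[j]})\ \sqcap
\bigsqcap_{\tau_R(i,j)=\star}\kw{all}(C^{[i]},R,D^{[j]}).
\]
\item[7] Let $\rho=(R_1\dots R_k\sqsubseteq R)$. Then
$\kw{incl}_\rho(C_0,\dots,C_k)\cdot e$ is a conjunction over the tuples
$(j_0,\dots,j_k)$ with $\tau_R(j_0,j_k)\neq1$ and
$\tau_{R_i}(j_{i-1},j_i)\neq0$ for all $i$. For such a tuple, let $P_i=U$ if
$\tau_{R_i}(j_{i-1},j_i)=1$ and $P_i=R_i$ otherwise. Put $D_i=C_i^{[j_i]}$ and
\begin{align*}
\mathit{First}&=D_0\sqcap\exists P_1.(D_1\sqcap\dots\exists P_k.D_k),\\
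\mathit{Last}&=D_k\sqcap\exists P_k^-.(D_{k-1}\sqcap\dots\exists P_1^-.D_0).
\end{align*}
The conjunct for the tuple is
\[
\begin{cases}
\neg\exists U.\mathit{First}&\text{if }\tau_R(j_0,j_k)=0,\\
\kw{all}(\mathit{First},R,\mathit{Last})&\text{if }\tau_R(j_0,j_k)=\star
 \text{ and some }P_i\text{ is }U,\\
\kw{incl}_\rho(D_0,\dots,D_k)&\text{otherwise.}
\end{cases}
\]
\end{description}

\begin{lemma}\label{lem:reg}
For every circuit $C$, effect $e$ and interpretation $\I$, we have
$(C\cdot e)^\I=C^{e(\I)}$ and $|C\cdot e|\leq|C|\,(|e|+n)^{O(n)}$. If $C$ is
static, so is $C\cdot e$.
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\begin{definition}[Effect automaton]
An \textbf{effect automaton} for $\Gamma$ over $\K$ is a complete deterministic
finite automaton over $\Gamma$, with initial state $s_0$ and transition function
$\delta$, in which each state $s$ carries an effect $e_s$. It must satisfy
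$w(\I)=e_{\delta(s_0,w)}(\I)$ for all $w\in\Gamma^*$ and $\I\in\K$. Its size
includes the sizes of its effects.
\end{definition}

\begin{lemma}\label{lem:bounded}
From a set $\Gamma$ that is bounded over $\K$, one can compute an effect
automaton over $\K$.
\end{lemma}
\begin{proof}
We first compute a bound. An orbit has more than $k$ elements iff some $k+1$
words of length at most $k$ give pairwise different interpretations. Static
expressions translate into $\Ctwo$. So this condition is expressed by a $\Ctwo$
sentence, with one defined predicate for each name of $\Gamma$ and each such
word. Satisfiability and finite satisfiability of $\Ctwo$ are decidable
\cite{Pra05}. Trying $k=1,2,\dots$ therefore finds a bound $k$.

Take the reachable part of the product of all complete deterministic automata
over $\Gamma$ with at most $k$ states, one for each isomorphism type. The orbit
of any $\I\in\K$, with initial state $\I$, is such an automaton. Hence
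$u(\I)=v(\I)$ whenever $u$ and $v$ reach the same state of the product.

It remains to label each state by the effect of one word that reaches it. This
is possible because effects compose. For $e$ followed by $e'$, map $X$ to
$e'(X)\cdot e$, take the cells $E_i\sqcap(E'_j\cdot e)$, and use the table entry
of $e'$ unless it is $\star$, in which case use that of $e$. By
Lemma~\ref{lem:reg}, this effect maps $\I$ to $e'(e(\I))$.
\end{proof}

Suppose that every loop alphabet of $\Phi$ has an effect automaton. We define a
circuit $\T(C)$ for each concept $C$ in $\Phi$, together with a circuit
$\T(\pi,B)$ that expresses $\langle\pi\rangle B$ for a circuit $B$.
\begin{description}
\item[8] $\T$ commutes with the static constructors, and
$\T(\langle\pi\rangle C)=\T(\pi,\T(C))$.
\item[9] $\T(\kw{holds}(\rho))=\kw{incl}_\rho(\top,\dots,\top)$ if $\rho$ is a
complex inclusion. Otherwise $\rho$ is $S\sqsubseteq S'$, $Ref(S)$, $Irr(S)$,
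$Asy(S)$ or $Dis(S,S')$ with simple roles. Then the translation is
$\neg\exists U.\exists Q.\top$, where $Q$ is respectively $S\cap\neg S'$,
$\kw{id}\cap\neg S$, $\kw{id}\cap S$, $S\cap S^-$ or $S\cap S'$.
\item[10] The program constructors other than iteration are translated by
\begin{align*}
\T(\theta,B)&=B\cdot\theta,&\T(\pi;\pi',B)&=\T(\pi,\T(\pi',B)),\\
\T(D?,B)&=\T(D)\sqcap B,&\T(\pi\cup\pi',B)&=\T(\pi,B)\sqcup\T(\pi',B).
\end{align*}
\item[11] For $\T(\pi^*,B)$, read $\pi^*$ as a regular expression whose letters
are substitutions and tests. Take an equivalent $\varepsilon$-free automaton
with $O(|\pi|)$ states and initial state $q_0$. Let $V$ be the set of pairs
$(q,s)$ of one of its states and a state of the effect automaton of the loop. A
transition from $q$ to $q'$ on $\theta$ gives edges from $(q,s)$ to
$(q',\delta(s,\theta))$ labelled $\top$. A transition on $D?$ gives edges from
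$(q,s)$ to $(q',s)$ labelled $\T(D)\cdot e_s$. Let $B^0_{(q,s)}$ be $B\cdot e_s$
if $q$ is final and $\bot$ otherwise, and put
\[
B^{r+1}_v=B^r_v\sqcup\bigsqcup_{v\xrightarrow{A}v'}(A\sqcap B^r_{v'}),
\qquad \T(\pi^*,B)=B^{|V|}_{(q_0,s_0)}.
\]
\end{description}

\begin{lemma}\label{lem:elim}
We have $\T(\Phi)^\I=\Phi^\I$ for all $\I\in\K$. Given effect automata of size
at most $N$, the circuit $\T(\Phi)$ is computable in time $(N+n)^{O(n^2)}$.
\end{lemma}
\begin{proof}
We use simultaneous induction on concepts and programs, for all $\I\in\K$ and
all circuits $B$. Note that effects preserve $\K$. Rules 8--10 are correct by
the semantics and Lemma~\ref{lem:reg}.

For rule 11, fix $\I$ and $d$. A run of $\pi^*$ at $d$ is an accepted word in
which each test holds at $d$ after the substitutions preceding it. If these
substitutions lead the effect automaton to $s$, the current interpretation is
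$e_s(\I)$. So, by Lemma~\ref{lem:reg}, $d\in(\langle\pi^*\rangle B)^\I$ iff
there is a path from $(q_0,s_0)$ to some $v$ such that $d$ satisfies, in $\I$,
all labels of the path and $B^0_v$. A shortest such path has at most $|V|$
edges, and $B^r_{(q_0,s_0)}$ says that there is one with at most $r$ edges.

Let $H=(N+n)^{\alpha n}$ for a large enough constant $\alpha$. Rule 11 uses
polynomially many, in $N+n$, Boolean nodes and regressed copies of $B$ and of
the circuits $\T(D)$. Thus the same induction gives $|\T(C)|\leq H^{|C|}$ and
$|\T(\pi,B)|\leq H^{|\pi|}|B|$. The time needed is polynomial in these bounds.
\end{proof}

Treating $\T(\Phi)$ as an arbitrary $\SROIQ$ input would cost two further
exponentials. The next lemma saves one, because only the Rbox causes a blow-up,
and our translation has left the Rbox unchanged.

\begin{lemma}\label{lem:static}
Satisfiability over $\K$ of a circuit $\Psi$ w.r.t.\ $\RB$ is decidable in
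nondeterministic time $\exp_1(\mathrm{poly}(|\Psi|)\cdot2^{\mathrm{poly}(n)})$,
if $\RB$ and the numbers in $\Psi$ have length at most $n$.
\end{lemma}
\begin{proof} See the appendix. \end{proof}

For undecidability, we need a concept that can observe large orbits.

\begin{lemma}\label{lem:many}
Let the Rbox be empty and let $\Gamma$ be unbounded over $\K$. There is a static
concept $C$ such that, for every $m$, $C$ takes at least $m$ values on the orbit
of some $\I\in\K$.
\end{lemma}
\begin{proof}
A member of an orbit is determined by the values of the finitely many targets.
So some target $X$ takes arbitrarily many values on single orbits. If $X$ is a
concept name, let $C=X$.

Otherwise let $F$ be a fresh role name. Given $m\geq2$, choose an orbit on which
the family $\mathcal X$ of values of $X$ has more than $m^m$ members. The value
of $F$ has no influence on $\mathcal X$, so we may choose it freely. The
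\emph{row} of $d$ in a relation is the set of its successors. If some $d$ has at
least $m$ different rows in the members of $\mathcal X$, let
$F=\{d\}\times\Delta$. Then $\exists(X\cap F)^-.\top$ takes at least $m$ values.

Assume now that every element has fewer than $m$ rows. For $r=0,\dots,m$ we
build a relation $F$ of $r$ pairs, with distinct first components
$d_1,\dots,d_r$, such that $\exists(X\cap F).\top$ takes more than $r$ values.
We start with $F=\emptyset$. If $r<m$, then $m^r<|\mathcal X|$, so two different
members of $\mathcal X$ have the same rows at $d_1,\dots,d_r$. They differ on a
pair $(d,d')$ with $d\notin\{d_1,\dots,d_r\}$. Add this pair to $F$. For each
member of $\mathcal X$, the old value of $\exists(X\cap F).\top$ is the new one
without $d$. The two chosen members had the same old value and have different
new values. So the number of values has grown.

One of the two concepts works for infinitely many $m$, and hence for all $m$.
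\end{proof}

A \emph{domino system} is a finite set of tiles with two compatibility relations
$H_1,H_2$, one for each direction. Gurevich and Koryakov \cite{GK72} (see also
\cite{BGG97}) proved that no decidable set contains all systems that tile some
torus $\mathbb Z_k^2$ and excludes all systems that do not tile $\mathbb N^2$.
Given role names $g_1,g_2$ and a concept name $A_t$ for each tile, let
\[
\mathit{Tile}=\bigsqcup_t\Bigl(A_t\sqcap\bigsqcap_{t'\neq t}\neg A_{t'}\sqcap
\bigsqcap_{z=1,2}\forall g_z.\bigsqcup_{(t,t')\in H_z}A_{t'}\Bigr).
\]
We can now prove Theorem~\ref{thm:dich}.

\medskip\noindent
\begin{proof}
Part 1 follows from Lemmas~\ref{lem:bounded}, \ref{lem:elim} and
\ref{lem:static}.

Let $\Gamma$ be fixed and bounded. It has finitely many subsets, and there are
finitely many ways for its role names to be simple or tame. So the required
effect automata have constant size. Then $\T(\Phi)$ has size
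$2^{\mathrm{poly}(n)}$, and Lemma~\ref{lem:static} gives membership in \NE{2}.
Hardness holds for $\SROIQ$ without programs, over both classes \cite{Kaz08}.

Let $\Gamma$ be unbounded, and take $C$ from Lemma~\ref{lem:many}. We use the
loop to single out an element, much as the binder of hybrid logic does
\cite{BS95}. Given a domino system, choose names $G,A_t,g_1,g_2,p,q$ that occur
neither in $\Gamma$ nor in $C$. Put
\begin{align*}
\Sel&=G\sqcap\forall p.C\sqcap\forall q.\neg C,\\
\mathit{Square}&=\bigl\langle(\textstyle\bigcup_{\theta\in\Gamma}\theta)^*
 \bigr\rangle\bigl((<2\;U\;\Sel)\sqcap\forall g_1.\forall g_2.\Sel\sqcap
 \forall g_2.\forall g_1.\Sel\bigr),\\
\Phi&=G\sqcap\forall U.\bigl(G\Rightarrow(\exists g_1.G\sqcap\exists g_2.G
 \sqcap\mathit{Tile}\sqcap\mathit{Square})\bigr).
\end{align*}

Suppose $d\in\Phi^\I$. Choose functions $\gamma_z:G^\I\to G^\I$ contained in
$g_z^\I$. The loop does not modify $g_1$ or $g_2$, so $\mathit{Square}$ forces
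$\gamma_1\gamma_2=\gamma_2\gamma_1$. Placing the tile of
$\gamma_1^x\gamma_2^y(d)$ at $(x,y)$ tiles $\mathbb N^2$.

Suppose the system tiles $\mathbb Z_k^2$. Choose $\I\in\K$ on whose orbit $C$
takes at least $2^{k^2}$ values. Its domain has at least $k^2$ elements, so we
can interpret $G$, $g_1$, $g_2$ and the $A_t$ as a copy of the tiled torus.
Assign pairwise different values $V_d$ of $C$ to the elements $d\in G^\I$. Let
the $p$-successors of $d$ be $V_d$ and its $q$-successors be
$\Delta\setminus V_d$. These choices do not affect the values of $C$ along the
orbit. Wherever $C$ has the value $V_d$, the concept $\Sel$ has the value
$\{d\}$. So each $d\in G^\I$ satisfies $\mathit{Square}$, by running the loop
until $C$ has the value $V_{d+(1,1)}$. Hence $\Phi$ is satisfiable over $\K$.

A decision procedure would thus contradict the theorem of Gurevich and Koryakov.
\end{proof}

\section{Complexity of the satisfiability problem for stratified loops}
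\label{sec:comp}

We turn to a syntactic condition that implies boundedness. An occurrence of a
name in a parameter is \textbf{shallow} if every existential or number
restriction containing it has the form $\exists R.o$ or $\exists S.\Self$. In
first-order terms, it lies in a quantifier-free part of the parameter.

\begin{definition}[Stratification; Height]
A \textbf{stratification} of $\Gamma$ is an ordered partition $Y_1,\dots,Y_r$ of
its targets with the following property. If a substitution has its target in
$Y_j$, then its parameter contains no name of $Y_{j+1},\dots,Y_r$, and contains
names of $Y_j$ only in shallow occurrences. The stratum $Y_j$ has \textbf{cost}
$1$ if none of these parameters contains a name of $Y_j$, and cost $2$
otherwise. The set $\Gamma$ is \textbf{stratified} if it has a stratification.
Its \textbf{height} is then the least total cost of one.
\end{definition}

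Strata of cost $1$ correspond to the acyclic effects of \cite{ZC16}, and a
single stratum of cost $2$ to their quantifier-free ones. Each loop is
stratified separately. Recall that \Tower{} is the class of problems decidable
in time $\exp_{f(n)}(1)$ for an elementary function $f$, with completeness taken
under elementary reductions \cite{Sch16}.

\begin{theorem}\label{thm:hier}
Let $h\geq1$. For $\Lss$ concepts whose loop alphabets are stratified with
height at most $h$, satisfiability and finite satisfiability are
\NE{(h+1)}-complete. For stratified alphabets of arbitrary height, they are
\Tower-complete.

The lower bounds hold for the empty Rbox and concepts $\langle\pi\rangle\top$
in which all targets are concept names, all strata have cost $1$, and all tests
have the form $(\forall U.C)?$ with $C$ static.
\end{theorem}

The parameters of $\Ls$ are nominals and products of nominals. Any set of such
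substitutions has height at most $1$ and leaves all role names tame. With the
lower bound of \cite{Kaz08}, we obtain the following strengthening of
\cite[Theorem~1]{BES14}.

\begin{corollary}
Satisfiability and finite satisfiability in $\Ls$ are \NE{2}-complete. They
remain so when $\kw{holds}$ and arbitrary programs over the substitutions of
$\Ls$ are added.
\end{corollary}

The upper bounds of Theorem~\ref{thm:hier} rest on the following estimate.

\begin{lemma}\label{lem:strat}
For fixed $h\geq1$, an effect automaton for a loop alphabet of height at most
$h$ can be computed in time $\exp_h(\mathrm{poly}(n))$. For an arbitrary
stratified alphabet, time $\exp_{O(n)}(n)$ suffices.
\end{lemma}
\begin{proof} See the appendix. \end{proof}

For the lower bounds we build nested counters in the manner of Stockmeyer
\cite{Sto74}: each counter addresses the bits of the next. Fix $m\geq1$ and let
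$N_j=\exp_j(m)$. Register $1$ consists of concept names $f_0,\dots,f_{m-1}$. For
$2\leq j\leq h$, register $j$ is a single concept name $X_j$. The concept names
$b_i$ and the role names $p_j,q_j$ are never modified. Put
\[
\Sel_1=\bigsqcap_{i<m}(f_i\Leftrightarrow b_i),\qquad
\Sel_{j+1}=\forall p_j.X_{j+1}\sqcap\forall q_j.\neg X_{j+1}.
\]
For $t<N_j$, we define inductively what it means for register $j$ to
\emph{hold} $t$, and we write $W^j_t$ for the value of $\Sel_j$ in that case.
Register $1$ holds $t$ if each $f_i$ is $\Delta$ or $\emptyset$ according as bit
$i$ of $t$ is $1$ or $0$. Register $j+1$ holds $t$ if $X_{j+1}$ is the union of
those $W^j_s$ for which bit $s$ of $t$ is $1$. The sets $W^j_t$ depend only on
unmodified names. Level $j$ is \emph{good} if the sets $W^j_t$, $t<N_j$, are
nonempty and pairwise disjoint.

Write $\{C\}$ for the test $(\forall U.C)?$. The program $\kw{zero}_j$ subtracts
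$\top$ from each name of register $j$. Further, with $X=X_{j+1}$,
\begin{align*}
\kw{max}_1&=\{f_0\sqcap\dots\sqcap f_{m-1}\},\\
\kw{inc}_1&=\bigcup_{i<m}\bigl(\{f_0\sqcap\dots\sqcap f_{i-1}\sqcap\neg f_i\};
 [f_i:=f_i+\top];\\[-2ex]
&\hspace{4em}[f_0:=f_0-\top];\dots;[f_{i-1}:=f_{i-1}-\top]\bigr),\\
\kw{for}_j(C)&=\kw{zero}_j;\{C\};(\kw{inc}_j;\{C\})^*;\kw{max}_j,\\
\kw{max}_{j+1}&=\kw{for}_j(\Sel_j\Rightarrow X),\\
\kw{inc}_{j+1}&=\kw{zero}_j;\bigl(\{\Sel_j\Rightarrow X\};[X:=X-\Sel_j];
 \kw{inc}_j\bigr)^*;\\
&\hspace{4em}\{\Sel_j\Rightarrow\neg X\};[X:=X+\Sel_j],\\
\kw{check}_j&=\kw{for}_j\bigl(\exists U.\Sel_j\sqcap
 (\exists p_j.\Sel_j\sqcup\exists q_j.\Sel_j)\bigr).
\end{align*}
The program $\kw{inc}_{j+1}$ contains one copy of $\kw{inc}_j$, and
$\kw{max}_{j+1}$ contains one copy each of $\kw{inc}_j$ and $\kw{max}_j$. So all
sizes are polynomial in $m$ and $h$. A program with index $j$ modifies only
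registers $1,\dots,j$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item Suppose that the levels below $j$ are good and that register $j$ holds
$t$. Then $\kw{inc}_j$ has a run iff $t<N_j-1$, and after any run the register
holds $t+1$. The program $\kw{max}_j$ has a run iff $t=N_j-1$, and it does not
modify register $j$.
\item If $\kw{check}_1;\dots;\kw{check}_j$ has a run, then levels $1,\dots,j$
are good.
\item Given surjections $a_j:\Delta\to\{0,\dots,N_j-1\}$ for $1\leq j\leq h$,
the names $b_i,p_j,q_j$ can be interpreted so that $W^j_t=a_j^{-1}(t)$ for all
$j,t$ and $\kw{check}_1;\dots;\kw{check}_{h-1}$ has a run.
\end{enumerate}
\end{lemma}
\begin{proof} See the appendix. \end{proof}

These two lemmas give Theorem~\ref{thm:hier}.

\medskip\noindent
\begin{proof}
By Lemmas~\ref{lem:strat} and \ref{lem:elim}, at height at most $h$ the circuit
$\T(\Phi)$ is computable in time $\exp_h(\mathrm{poly}(n))^{O(n^2)}$. Since
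$h\geq1$, this is again $\exp_h(\mathrm{poly}(n))$. Lemma~\ref{lem:static} gives
membership in \NE{(h+1)}. The same lemmas give membership in \Tower{} when the
height is not fixed.

For hardness we use the following form of \cite[Theorem~6.1.2]{BGG97}. For each
nondeterministic Turing machine, in a normal form with polynomial overhead,
there are a domino system and a polynomial-time map from inputs $x$ to rows of
$|x|$ tiles with two properties. If $x$ is accepted within $t$ steps, then
$\mathbb Z_M^2$ has a tiling starting with that row for every $M\geq t+|x|+3$.
If $x$ is not accepted, no torus has such a tiling. It therefore suffices to
express, by a concept of height at most $h$ and of size polynomial in $m$, $h$
and $|x|$, that the torus of side $M=N_{h+1}$ has a tiling starting with a given
row $u_1u_2\dots$

We adapt the torus construction of Tobies \cite{Tob00}. Take a second, primed
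copy of all registers and programs, with the same $b_i,p_j,q_j$ and hence the
same sets $W^j_t$. For $z=1,2$, take role names $g_z,r_z,k_z$ and put
\[
B_z=\exists r_z.\Sel_h,\qquad K_z=\exists k_z.\Sel_h,\qquad
K'_z=\exists k_z.\Sel'_h.
\]
An element $d$ has coordinates $x_1(d),x_2(d)<M$: bit $t$ of $x_z(d)$ is $1$ iff
$d$ satisfies $B_z$ when register $h$ holds $t$. The concept $K_z$ will be the
carry. Let
\begin{align*}
\mathit{Copy}(g,C,D)&=(C\Rightarrow\forall g.D)\sqcap
 (\neg C\Rightarrow\forall g.\neg D),\\
\mathit{Step}_z&=\mathit{Copy}(g_z,B_z\Leftrightarrow\neg K_z,B_z)\sqcap
 \mathit{Copy}(g_z,B_{3-z},B_{3-z}),\\
\mathit{Init}&=A_{u_1}\sqcap\forall g_1.(A_{u_2}\sqcap\forall g_1.(\dots)).
\end{align*}
The program $\pi$ is the sequential composition of the following four programs,
where $o$ is a nominal.
\begin{enumerate}
\item[(a)] $\kw{check}_1;\dots;\kw{check}_{h-1}$ (omitted if $h=1$).
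\item[(b)] $\kw{zero}_h;\kw{zero}'_h;\{K_1\sqcap K_2\};
\bigl(\kw{inc}'_h;\{\bigsqcap_z(K'_z\Leftrightarrow(K_z\sqcap B_z))\};
\kw{inc}_h\bigr)^*;$\\
$\kw{max}_h;\{o\Leftrightarrow\bigsqcap_z(K_z\sqcap B_z)\}$.
\item[(c)] $\kw{for}_h(\mathit{Step}_1\sqcap\mathit{Step}_2)$.
\item[(d)] $\{\bigsqcap_z(\exists g_z.\top\sqcap(<2\;g_z^-\;\top))\sqcap
\mathit{Tile}\sqcap(o\Rightarrow\mathit{Init})\}$.
\end{enumerate}
Putting both copies of register $j$ into stratum $j$ stratifies every loop with
at most $h$ strata, each of cost $1$.

Suppose that $\pi$ has a run. By (a) and Lemma~\ref{lem:count}, both copies of
register $h$ count correctly. The test inside the loop of (b) is performed with
the two registers holding $t$ and $t+1$, for every $t<N_h-1$. By induction on
$t$, an element $d$ satisfies $K_z$ at position $t$ iff all bits of $x_z(d)$
below $t$ are $1$. The last test of (b) then says that $o$ is the only element
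with coordinates $(M-1,M-1)$. By (c), a $g_z$-edge increments $x_z$ modulo $M$
and preserves the other coordinate.

By (d), every element has a successor in both directions. Starting from $o$, we
see that all coordinates occur. Two elements with equal coordinates have paths
to $o$ with the same sequence of labels. As $g_1^-$ and $g_2^-$ are functional,
the two elements are equal. So the coordinates are an isomorphism onto the
torus, and (d) gives a tiling whose initial row starts at $o$.

Conversely, take such a tiling of $\Delta=\mathbb Z_M^2$, translated so that the
row starts at $o=(M-1,M-1)$. Interpret $g_z$ and $A_t$ accordingly. Since
$|\Delta|\geq N_h$, we can choose surjections $a_j$ and apply part 3 of
Lemma~\ref{lem:count}. For $d=(d_1,d_2)$, let $(d,d')\in r_z$ iff bit $a_h(d')$
of $d_z$ is $1$. Let $(d,d')\in k_z$ iff all bits of $d_z$ below $a_h(d')$ are
$1$. Then $B_z$ and $K_z$ denote the intended bits and carries, and $\pi$ has a
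run. This interpretation is finite, so the reduction serves both problems.

For a language in \NE{(h+1)}, take $m$ polynomial in $|x|$. For a language in
\Tower, take $m=|x|+3$ and $h$ elementary in $|x|$.
\end{proof}

\section{Example}\label{sec:example}

We return to the network, and write $\rho$ for $RR\sqsubseteq R$. Inserting a
route by $\theta=[R:=R+a\times b]$ may destroy transitivity. In the table of
$\theta$, an entry is $1$ if the first cell lies in $a$ and the second in $b$,
and $\star$ otherwise. Let us apply rules 9 and 7 to
$\langle\theta\rangle\kw{holds}(\rho)$. The tuples with two $\star$-steps give
$\kw{incl}_\rho$ conjuncts, which are true in every model of the Rbox. Tuples
with two $1$-steps are omitted, since their endpoints also have the entry $1$.
The conjuncts for the tuples with exactly one $1$-step simplify to
\[
\kw{all}(\neg a\sqcap\exists R.a,\;R,\;b)\ \sqcap\
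\kw{all}(a,\;R,\;\neg b\sqcap\exists R^-.b).
\]
This is the weakest precondition for $\theta$ to preserve $\rho$. To preserve it
unconditionally, one can use
\[
[R:=R+(a\sqcup\exists R.a)\times(b\sqcup\exists R^-.b)].
\]
Here $R$ depends on itself, but only through shallow occurrences. A loop over
such insertions and over deletions of single routes, for any number of named
hosts, has height at most $2$.

Finally, compare $\theta_+=[c:=c+\exists L.c]$ with
$\theta_-=[c:=c-\exists L.c]$. They have the same dependencies, and neither is
stratified. We saw that $\{\theta_+\}$ is unbounded, so one occurrence of
$\theta_+^*$ makes satisfiability undecidable. After $\theta_-$, on the other
hand, no active host has a link to an active host, so a second application
changes nothing. Orbits have at most two elements, and satisfiability with loops
over $\theta_-$ is \NE{2}-complete.

\section{Conclusion}\label{sec:concl}

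Loops over a fixed finite set of substitutions keep satisfiability in $\Lss$
decidable exactly when the set is bounded, and the complexity is then that of
$\SROIQ$. For stratified loops given in the input, each unit of height beyond
the first costs one more exponential.

The dichotomy classifies sets of substitutions. Restricted families of programs
over an unbounded set may still be decidable, and we have not classified those.
We have shown boundedness to be semi-decidable, and have not settled whether it
is decidable. Our programs also lack a way to select an arbitrary element in
each iteration, a feature that leads to undecidability in related settings
\cite{ACOS14,ZC16}.

\newpage
\section*{Appendix}

We begin with Lemma~\ref{lem:reg}.

\begin{framed}\noindent
$(C\cdot e)^\I=C^{e(\I)}$ and $|C\cdot e|\leq|C|\,(|e|+n)^{O(n)}$. If $C$ is
static, so is $C\cdot e$.
\end{framed}

\noindent\begin{proof}
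Let $\J=e(\I)$. We use induction on the circuit. Rules 1--4 restate the
definition of $\J$ and the semantics of the constructors. For an argument $C$ of
the current node, the induction hypothesis gives
$(C^{[j]})^\I=E_j^\I\cap C^\J$.

On $E_i^\I\times E_j^\I$, the relation $R^\J$ is empty, full or equal to $R^\I$
according as $\tau_R(i,j)$ is $0$, $1$ or $\star$. An element of $E_i^\I$ has an
$R^\J$-successor in $E_j^\I\cap C^\J$ never in the first case, iff this set is
nonempty in the second, and iff it has an $R^\I$-successor there in the third.
This is rule 5. Likewise, the product of $E_i^\I\cap C^\J$ and
$E_j^\I\cap D^\J$ is contained in $R^\J$ iff a factor is empty in the first
case, always in the second, and iff it is contained in $R^\I$ in the third. This
is rule 6.

For rule 7, group the paths $d_0,\dots,d_k$ in the condition for
$\kw{incl}_\rho$ in $\J$ by the tuple $(j_0,\dots,j_k)$ of their cells. If some
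$\tau_{R_i}(j_{i-1},j_i)$ is $0$, the group is empty. If $\tau_R(j_0,j_k)=1$,
all its paths satisfy the conclusion. For any other tuple, the group consists of
the paths with $d_i\in D_i^\I$ and $(d_{i-1},d_i)\in P_i^\I$. Their first
elements form $\mathit{First}^\I$ and their last elements form
$\mathit{Last}^\I$.

If $\tau_R(j_0,j_k)=0$, the condition holds iff the group is empty. Otherwise it
says that the endpoints of each path are related by $R^\I$. If no $P_i$ is $U$,
this is the meaning of $\kw{incl}_\rho(D_0,\dots,D_k)$. If $P_i=U$, then for any
two paths $d_0,\dots,d_k$ and $d'_0,\dots,d'_k$ in the group, the path
$d_0,\dots,d_{i-1},d'_i,\dots,d'_k$ is in the group too. So the pairs of
endpoints are exactly $\mathit{First}^\I\times\mathit{Last}^\I$.

The result contains one copy of the circuits of $e$. Each node of $C$ is
replaced by $O(n\,m^{n+1})$ nodes, where $m\leq|e|$ is the number of cells.
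Rules 1--5 introduce only static constructors.
\end{proof}

We continue with Lemma~\ref{lem:static}.

\begin{framed}\noindent
Satisfiability over $\K$ of a circuit $\Psi$ w.r.t.\ $\RB$ is decidable in
nondeterministic time $\exp_1(\mathrm{poly}(|\Psi|)\cdot2^{\mathrm{poly}(n)})$,
if $\RB$ and the numbers in $\Psi$ have length at most $n$.
\end{framed}

\noindent\begin{proof}
We extend the reduction of \cite{Kaz08}. For a role $R$, let $\mathcal L(R)$ be
the set of words derivable from $R$, in zero or more steps, by the rules
$P\to w$ and $P^-\to w^-$ for $w\sqsubseteq P$ in $\RB$. We use two published
results.
\begin{itemize}
\item For a regular Rbox, a nondeterministic automaton for $\mathcal L(R)$ can
be computed in time $2^{\mathrm{poly}(n)}$ \cite{HKS06,Kaz08}. We take it
$\varepsilon$-free, with initial state $q_0$.
\item Satisfiability and finite satisfiability of $\Ctwo$, with numbers in
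binary, are in \textsc{NExpTime} \cite{Pra05}.
\end{itemize}

Every $\kw{incl}_\rho$ node has the value $\Delta$ in all models of $\RB$, so we
replace these nodes by $\top$. For unary predicates $A,B$ and a non-simple role
$R$, let $\mathrm{EX}(A,R,B)$ consist of the sentences
\begin{gather*}
\forall x\,\bigl(A(x)\to\exists y\,(R(x,y)\wedge B(y))\bigr),\qquad
\forall x\,(\neg A(x)\to Z_{q_0}(x)),\\
\forall x\forall y\,(Z_q(x)\wedge P(x,y)\to Z_{q'}(y))
 \quad\text{for each transition }(q,P,q'),\\
\forall x\,(Z_q(x)\to\neg B(x))\quad\text{for each final state }q,
\end{gather*}
where the $Z_q$ are fresh predicates for the states of the automaton for
$\mathcal L(R)$.

Give each node of $\Psi$ a predicate of the appropriate arity. Let $\varphi$ be
the conjunction of the following $\Ctwo$ sentences.
\begin{enumerate}
\item The root is nonempty, nominals are singletons, and the assertions and the
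non-complex inclusions of $\RB$ hold.
\item $\mathrm{EX}(A,R,B)$, for each node $A=\exists R.B$ with $R$ non-simple.
\item For each node $A=\kw{all}(B,R,B')$, with fresh unary $F$ and $G$, the
sentences $\mathrm{EX}(G,R,F)$ and
\begin{gather*}
\forall x\,A(x)\vee\forall x\,\neg A(x),\qquad
(\exists x\,A(x))\to\forall x\forall y\,(B(x)\wedge B'(y)\to R(x,y)),\\
(\neg\exists x\,A(x))\to\exists x\,(B(x)\wedge\neg G(x))\wedge
 \exists y\,(B'(y)\wedge F(y)).
\end{gather*}
\item For each other node, the equivalence that defines its predicate from those
of its arguments.
\end{enumerate}
The size of $\varphi$ is $\mathrm{poly}(|\Psi|)\cdot2^{\mathrm{poly}(n)}$. It
remains to show that $\varphi$ has a model with domain $\Delta$ iff $\Psi$ is
nonempty in a model of $\RB$ with domain $\Delta$.

Let $\I\models\RB$ and $\Psi^\I\neq\emptyset$. Interpret the predicate of each
node by its value. For a false $\kw{all}$ node, choose a missing pair $(d,d')$
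and let $F=\{d'\}$. For a true one, let $F=\emptyset$. In both cases let
$G=(\exists R.F)^\I$. In $\mathrm{EX}(A,R,B)$, let $Z_q$ be the set of elements
reachable from the complement of $A$ along a word that leads from $q_0$ to $q$.
Since $w^\I\subseteq R^\I$ for all $w\in\mathcal L(R)$, all sentences hold.

Conversely, let $\J\models\varphi$. Define $\I$ like $\J$, except that
$R^\I=\bigcup_{w\in\mathcal L(R)}w^\J$ for each role name $R$. The same equation
then holds for inverse roles, and $R^\J\subseteq R^\I$. From a simple role only
single simple roles are derivable, by inclusions that $\J$ satisfies. So simple
roles are unchanged, and the assertions hold in $\I$. Each inclusion
$R_1\dots R_k\sqsubseteq R$ holds in $\I$, because
$\mathcal L(R_1)\cdots\mathcal L(R_k)\subseteq\mathcal L(R)$.

If $\J\models\mathrm{EX}(A,R,B)$, then $A^\J$ is exactly the set of elements
with an $R^\I$-successor in $B^\J$. Indeed, the first sentence supplies such a
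successor for the elements of $A^\J$, and the remaining sentences exclude one
for all other elements. By induction, the value of each node in $\I$ is its
predicate in $\J$. For the nodes in items 2 and 4 this is now immediate. In item
3, if $A^\J=\Delta$, then $B^\J\times B'^\J\subseteq R^\J\subseteq R^\I$. If
$A^\J=\emptyset$, there are $d\in B^\J\setminus G^\J$ and
$d'\in B'^\J\cap F^\J$, and $\mathrm{EX}(G,R,F)$ gives $(d,d')\notin R^\I$.
Hence $\Psi^\I\neq\emptyset$.
\end{proof}

The third proof is that of Lemma~\ref{lem:strat}.

\begin{framed}\noindent
For fixed $h\geq1$, an effect automaton for a loop alphabet of height at most
$h$ can be computed in time $\exp_h(\mathrm{poly}(n))$. For an arbitrary
stratified alphabet, time $\exp_{O(n)}(n)$ suffices.
\end{framed}

\noindent\begin{proof}
A cheapest stratification can be found by exhaustive search in exponential time.
We add its strata one at a time, starting from the one-state automaton for the
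empty alphabet. All our automata will be correct over all interpretations.

Let $Y$ be the next stratum and $\Gamma_Y$ the set of substitutions with target
in $Y$. Let $\Gamma'$ be the set of substitutions of the earlier strata, and
suppose that it has an effect automaton of size at most $N$, where $N\geq n$.
For a word $w$ over $\Gamma'\cup\Gamma_Y$, let $s(w)$ be the state reached by
reading only its letters from $\Gamma'$. No name of $Y$ occurs in $\Gamma'$.
Therefore
\begin{equation}\label{eq:agree}
w(\I)\text{ and }e_{s(w)}(\I)\text{ agree on all names outside }Y.
\end{equation}
A state of the new automaton consists of a state $s$ of the old one and a
description of the names in $Y$. Letters of $\Gamma'$ update only $s$, and
letters of $\Gamma_Y$ update only the description. Outside $Y$ the new effect is
$e_s$, with its tables carried over to refined cells.

\smallskip\noindent\emph{Cost 1.}
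The description is a list without repetitions of pairs $(\theta,s')$, where
$\theta\in\Gamma_Y$ and $s'$ is an old state. It is initially empty. On reading
$\theta$ in state $s$, we delete $(\theta,s)$ from the list, if present, and
append it at the end.

Let $P$ be the parameter of $\theta$. It contains no name of $Y$. By
(\ref{eq:agree}), this step inserts or deletes the set $(P\cdot e_s)^\I$, which
depends only on $\I$ and the pair $(\theta,s)$. An element or edge belongs to
the target according to the last step that touches it, or as in $\I$ if there is
none. So a step that is repeated later can be omitted, and performing the listed
steps in order gives the values of the names of $Y$ in $w(\I)$.

For a concept name or a non-tame role name, this is a Boolean combination of the
name and the circuits $P\cdot e_{s'}$. For tame names, these circuits are
products. Refine the cells of $e_s$ by all Boolean atoms generated by their at
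most $2nN$ factors. The table entry of a pair of cells is $1$ or $0$ according
to the sign of the last listed product for that name that covers the pair, and
$\star$ if there is none. There are at most $N\cdot(nN+1)!$ states, each with at
most $N\cdot4^{nN}$ cells. The new automaton is thus computable in time
$\exp_1(\mathrm{poly}(N))$.

\smallskip\noindent\emph{Cost 2.}
In this part, names and nominals range over those that occur in $\Gamma_Y$, and
$e$ ranges over the identity effect and the effects of the old automaton. Let
$\mathcal B$ contain all subconcepts of parameters in $\Gamma_Y$, all concept
names, all concepts $\exists R.o$ and $\exists R^-.o$, and all concepts
$\exists S.\Self$ with $S$ simple. The \emph{unary features} are the circuits
$B\cdot e$ and $\exists U.(o\sqcap B\cdot e)$ for $B\in\mathcal B$. The
\emph{binary features} are $\kw{id}$, $S\cdot e$ and $(S\cdot e)^-$ for simple
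$S$. There are $\mathrm{poly}(N)$ features. By rules 1--5, each has size
$\mathrm{poly}(N)$.

The \emph{type} of an element is the vector of truth values of the unary
features at that element, in the initial interpretation $\I$. The type of a pair
consists of the types of its components and the truth values of the binary
features. We use three facts.
\begin{itemize}
\item The type of $(d,d')$ determines that of $(d',d)$.
\item The type of any $d$ determines the type of each nominal $o$, through the
features $\exists U.(o\sqcap B\cdot e)$.
\item Hence the type of $d$ determines the types of $(d,o)$, $(o,d)$ and
$(d,d)$. Their binary features are read from the unary features $o$,
$(\exists S.o)\cdot e$, $(\exists S^-.o)\cdot e$ and
$(\exists S.\Self)\cdot e$.
\end{itemize}
These computations only copy bits or set them to constants. We can therefore
apply them to all bit vectors, whether or not they are realized.

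The description assigns a set of types to each concept name of $Y$, a set of
types of pairs to each non-tame role name of $Y$, and a table indexed by two
types to each tame role name of $Y$. Types are conjunctions of features and
negated features. So the description defines an effect, whose cells are the
intersections of the cells of $e_s$ with types. Initially, the sets are given by
the features $c$ and $S$ themselves, and all table entries are $\star$.

Suppose that the state describes $w(\I)$ for every $\I$, and let
$\theta\in\Gamma_Y$. We claim that the value of its parameter in $w(\I)$ is a
union of types, or of types of pairs, which can be computed from the state
alone. A concept in which names of $Y$ have only shallow occurrences is a
Boolean combination of concepts of three kinds.
\begin{enumerate}
\item A concept $B$ without names of $Y$. By (\ref{eq:agree}), its value is that
of the feature $B\cdot e_s$.
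\item A concept name of $Y$. Its value is given by the description.
\item A concept $\exists R.o$, $\exists R^-.o$ or $\exists R.\Self$ with
$R\in Y$. At $d$, it asks whether $(d,o)$, $(o,d)$ or $(d,d)$ is currently in
$R$. The type of this pair is known from that of $d$. The description gives the
answer, unless $R$ is tame and the entry is $\star$. In that case the answer is
the initial truth value of the same concept, which is a feature.
\end{enumerate}
A role parameter is built by Boolean operations and inverse from $\kw{id}$,
products of such concepts, and simple names $S$. If $S\notin Y$, its current
value is the feature $S\cdot e_s$. If $S\in Y$, it is given by the description,
together with the feature $S$ for $\star$-entries. This proves the claim.

The transition on $\theta$ adds the computed types to the set of its target, or
removes them. For a tame target, both factors of the parameter are unions of
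types, and the transition sets the corresponding entries to $1$ or $0$. The new
state describes $\theta(w(\I))$. There are $\exp_1(\mathrm{poly}(N))$ types of
pairs, so the new automaton is computable in time $\exp_2(\mathrm{poly}(N))$.

\smallskip
Each stratum thus adds as many exponentials as its cost, which gives the bound
for fixed $h$. In general there are at most $n$ strata, and the polynomials
above do not depend on the stratum. This gives the bound $\exp_{O(n)}(n)$.
\end{proof}

We end with Lemma~\ref{lem:count}.

\begin{framed}\noindent
(1) If the levels below $j$ are good, $\kw{inc}_j$ increments register $j$ and
$\kw{max}_j$ recognizes its largest value. (2) A run of
$\kw{check}_1;\dots;\kw{check}_j$ implies that levels $1,\dots,j$ are good.
(3) Any surjections $a_j$ can be realized with $W^j_t=a_j^{-1}(t)$ so that the
checks have a run.
\end{framed}

\noindent\begin{proof}
(1) We use induction on $j$. For $j=1$ the programs are the usual binary
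increment and the test that all bits are $1$. Note that $\kw{zero}_j$ always
makes register $j$ hold $0$. So the claim for $j$ has the following consequence:
if $C$ mentions no register other than $j$ among the registers $1,\dots,j$, then
$\kw{for}_j(C)$ has a run iff $C$ is true everywhere for each of the $N_j$
values of register $j$.

Now let levels $1,\dots,j$ be good and let register $j+1$ hold $t$. The sets
$W^j_s$ are nonempty and disjoint, so $t$ is unique. When register $j$ holds
$s$, the test $\{\Sel_j\Rightarrow X_{j+1}\}$ succeeds iff bit $s$ is $1$, and
$\{\Sel_j\Rightarrow\neg X_{j+1}\}$ succeeds iff it is $0$. The substitutions
$[X_{j+1}:=X_{j+1}\pm\Sel_j]$ set or clear this bit and no other. Thus
$\kw{max}_{j+1}$ tests that all bits are $1$. A run of $\kw{inc}_{j+1}$ must
clear the initial block of ones and set the first zero, and there is a run iff
there is a zero.

(2) We again use induction on $j$. The levels below $j$ are good, so by (1) a
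run of $\kw{check}_j$ shows that every $W^j_s$ is nonempty and that every
element has a $p_j$- or $q_j$-successor in it. It remains to prove
disjointness. For $j=1$ it is immediate. For $j>1$, let bit $s$ be $1$ in $t$
and $0$ in $t'$. The value of $X_j$ for $t$ contains $W^{j-1}_s$, and its value
for $t'$ is disjoint from $W^{j-1}_s$. By $\kw{check}_{j-1}$, any $d$ has a
successor in $W^{j-1}_s$ via $p_{j-1}$ or $q_{j-1}$. In the first case
$d\notin W^j_{t'}$, and in the second $d\notin W^j_t$.

(3) Put $d$ into $b_i$ iff bit $i$ of $a_1(d)$ is $1$. Then
$W^1_t=a_1^{-1}(t)$. For $j<h$, put $(d,d')$ into $p_j$ if bit $a_j(d')$ of
$a_{j+1}(d)$ is $1$, and into $q_j$ otherwise. Assume that
$W^j_s=a_j^{-1}(s)$ for all $s$. Then $d\in W^{j+1}_t$ iff $a_{j+1}(d)$ and $t$
agree at bit $a_j(d')$ for every $d'$. Since $a_j$ is surjective, this means
$a_{j+1}(d)=t$. So all levels are good. As $p_j\cup q_j=\Delta\times\Delta$,
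all checks have a run.
\end{proof}

\end{document}
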